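\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{When does the tangent kernel determine a self-supervised representation?\\
A sharp moment threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the neural tangent kernel determines the representation that a wide network learns under the Barlow Twins loss. The outer layer is normalized by $1/N^{\gamma}$ with $\gamma\in(1/2,1)$, so that the kernel freezes and the initial output vanishes as the width $N$ grows. It has been proposed that such a network performs kernel principal component analysis. Let $p$ be the number of moments that the initial law of the outer weights shares with the Gaussian. We prove that the proposal is correct for all depths and all nondegenerate data sets if and only if $\gamma\le 1-1/(2p)$. Up to this threshold we obtain the whole training trajectory in closed form. Beyond it we exhibit a network whose kernel is asymptotically constant for all time, and which reaches zero loss with a different representation. For example, Gaussian and uniform weights give the same kernel, yet they can lead to different infinite-width representations exactly when $\gamma>5/6$. The proof rests on an asymptotic expansion in $N^{-(1-\gamma)}$, in which we locate the first term that can raise the rank of the embedding.
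\end{abstract}

\section{Introduction}\label{S:Intro}

Self-supervised methods train a network to assign similar embeddings to different views of the same object. Their losses have many inequivalent global minimizers, so the representation is selected by the architecture and the training dynamics \cite{Saunshi}. In supervised regression, the neural tangent kernel (NTK) \cite{JGH} describes this selection for wide networks. Simon et al.\ \cite{Simon} proposed a self-supervised counterpart: an infinitely wide network with small initial output, trained with the Barlow Twins loss \cite{Zbontar}, performs a kernel principal component analysis (PCA) built from its NTK.

This paper determines when that is true. Consider $m$ hidden layers of width $N$, evaluated on inputs $x_1,\dots,x_M\in\R^{N_0}$:
\begin{equation}\label{Eq:Net}
z^1_a=W^1x_a,\qquad h^n_a=\sigma(z^n_a),\qquad z^{n+1}_a=\frac{1}{\sqrt N}W^{n+1}h^n_a,\qquad f(x_a)=\frac1{N^{\gamma}}A^\top h^m_a\in\R^k .
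\end{equation}
Let $F\in\R^{M\times k}$ have rows $f(x_a)^\top$. The pairs of views are encoded by a symmetric matrix $S\in\R^{M\times M}$. Typically $S_{aa'}$ is the frequency of the pair $(x_a,x_{a'})$, and test inputs have zero rows. All the parameters $\theta=(W^1,\dots,W^m,A)$ are trained, with the form of the loss used in \cite{Simon,FAG}:
\begin{equation}\label{Eq:Flow}
\CL(F)=\tfrac14\,|F^\top SF-I|^2,\qquad \dot\theta_t=-N^{2\gamma-1}\nabla_\theta\CL .
\end{equation}

Two steps in the kernel PCA picture were left unproved. First, \cite{Simon} solves the kernel model only from aligned initial data. For generic small data it gives an informal derivation (Result 3.2 there) and conjectures that a proof exists. Second, one has to justify replacing the network by the kernel model. Fleissner, Anil and Ghoshdastidar \cite{FAG} prove that the NTK is asymptotically constant for one hidden layer, and they list deep networks as open. They assume $|F_0^\top SF_0-I|<1$, which excludes small initial outputs when $k\ge2$. Related bounds for contrastive losses are in \cite{Anil}. General theory does not close the gap. The lazy training theorems of \cite{COB} need a bounded time horizon or a strongly convex loss, and the universality theorem of \cite{GY} concerns a fixed number of training steps. Here the loss is not convex, and learning takes a time of order $\log N$.

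Our starting point is the work of Yu and Spiliopoulos \cite{YS21,YS22} on regression with the normalization $\gamma\in(1/2,1)$. They expand the trained output into a kernel limit, a Gaussian term of size $\alpha$, and deterministic corrections of sizes $\eps,\eps^2,\dots$, where
\[
\alpha=N^{-(\gamma-1/2)},\qquad \eps=N^{-(1-\gamma)} .
\]
As $\gamma$ passes $3/4,5/6,7/8,\dots$, one more correction overtakes the Gaussian term. In regression this does not affect the limit, since all these terms remain small.

Under \eqref{Eq:Flow}, however, $F=0$ is an unstable critical point, and small terms are amplified to order one. The question becomes which term is the largest in a direction of $\R^k$ that the embedding does not yet occupy. The Gaussian term has full rank and leads to kernel PCA. Suppose that the outer weights match $p$ Gaussian moments. We show that the corrections of order $\eps^r$ with $r\le p-2$ commute with the orthogonal group of $\R^k$. They therefore cannot open a new direction, even if they are much larger than $\alpha$. The correction of order $\eps^{p-1}$ can. Comparing $\eps^{p-1}$ with $\alpha$ gives the threshold
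\begin{equation}\label{Eq:Threshold}
\gamma\le 1-\frac1{2p},
\end{equation}
and we prove that it is necessary and sufficient. Thus the breakpoints of the expansion in \cite{YS22} are the points at which the infinite-width representation stops being a function of the kernel.

Several tools are borrowed. The iterated derivatives of the kernel, and their control by a sup-norm bootstrap, come from the neural tangent hierarchy of Huang and Yau \cite{HY}. Moment bounds like Lemma \ref{L:Init} appear in \cite{GY}. The moving frame in Appendix \ref{S:ODE} is the continuous QR method for Lyapunov exponents \cite{DRV}, and the limiting trajectory is the one predicted in \cite{Simon}. Incremental learning from small initialization is familiar in matrix factorization, see for example \cite{LLL}, and moment matching is a standard criterion for universality in random matrix theory \cite{TV}.

Section \ref{S:Main} contains the assumptions and the results. Section \ref{S:Examples} discusses particular laws and constructs the counterexample, and Section \ref{S:Concl} concludes. Appendix \ref{S:Apriori} gives a-priori bounds, Appendix \ref{S:Expansion} derives the expansion, and Appendices \ref{S:ODE} and \ref{S:Failure} prove the two directions of the main theorem.

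\section{Assumptions and main results}\label{S:Main}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and $\odot$ for entrywise products. Constants $C,c>0$ do not depend on $N$ or $t$. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\begin{assumption}\label{A:Init}
The initial weights are independent. The entries of $W^1,\dots,W^m$ are standard Gaussian. The entries of $A$ have a law $\mu$ with mean zero and variance one, which is the image of $\mathcal N(0,1)$ under a $C^1$ map with bounded derivative.
\end{assumption}

Let $p\in\{2,3,\dots,\infty\}$ be the largest number such that the first $p$ moments of $\mu$ and $\mathcal N(0,1)$ agree. Then $p=\infty$ exactly when $\mu$ is Gaussian.

For $H\in\R^{M\times k}$ set $\phi_H(\theta)=N^\gamma\ip{H,F(\theta)}$. The tangent kernel is the operator $K(\theta)$ on $\R^{M\times k}$ with $\ip{H',K(\theta)H}=N^{-1}\ip{\nabla\phi_{H'},\nabla\phi_H}$. In this notation \eqref{Eq:Flow} gives
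\begin{equation}\label{Eq:Fdot}
\dot\theta_t=\eps\nabla\phi_{R_t}(\theta_t),\qquad \dot F_t=K(\theta_t)R_t,\qquad R_t=SF_t(I-F_t^\top SF_t).
\end{equation}
Define $\Sigma^0_{aa'}=\Theta^0_{aa'}=\ip{x_a,x_{a'}}$ and, with $z\sim\mathcal N(0,\Sigma^{n-1})$,
\[
\Sigma^n_{aa'}=\E\,\sigma(z_a)\sigma(z_{a'}),\qquad \Theta^n_{aa'}=\Sigma^n_{aa'}+\Theta^{n-1}_{aa'}\,\E\,\sigma'(z_a)\sigma'(z_{a'}),\qquad \Theta=\Theta^m .
\]
We use the following known fact \cite{JGH,Yang}. If $\mu$ is Gaussian and $\sigma'$ is polynomially bounded, then at initialization
\begin{equation}\label{Eq:Known}
N^{-1}\ip{h^m_a,h^m_{a'}}\to\Sigma^m_{aa'}\quad\text{and}\quad K(\theta_0)H\to\Theta H\quad\text{in probability.}
\end{equation}

An \emph{instance} is a choice of $(m,k,\sigma,x_1,\dots,x_M,S)$ with $k<M$. It does not depend on $N$.

\begin{assumption}\label{A:Data}
\begin{enumerate}
\item $\sigma$ is smooth, and each of its derivatives of order at least one is bounded.
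\item $\Sigma^m$ is positive definite, and hence so is $\Theta$.
\item The eigenvalues $\bar\lambda_1\ge\dots\ge\bar\lambda_M$ of $\Theta S$ satisfy $\bar\lambda_1>\dots>\bar\lambda_k>\max\{\bar\lambda_{k+1},0\}$.
\end{enumerate}
\end{assumption}

The first condition covers tanh, softplus and GELU. The second holds for non-polynomial $\sigma$ and pairwise non-proportional inputs, see \cite{CCMO}. The third is the spectral condition of \cite{Simon}.

Let $\bar\psi_j$ be the eigenvectors of $\Theta S$, normalized by $\bar\psi_j^\top\Theta^{-1}\bar\psi_j=1$. The loss is invariant under orthogonal maps of $\R^k$, so we identify a representation with its Gram matrix $FF^\top$. The \emph{kernel PCA representation} is
\[
P_*=\sum_{j=1}^k\bar\lambda_j^{-1}\,\bar\psi_j\bar\psi_j^\top .
\]

\begin{theorem}\label{T:Main}
Fix $\gamma\in(1/2,1)$ and $\mu$ as in Assumption \ref{A:Init}. The following are equivalent.
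\begin{enumerate}
\item For every instance satisfying Assumption \ref{A:Data}, the limit $F_\infty=\lim_{t\to\infty}F_t$ exists with high probability, and $F_\infty F_\infty^\top\to P_*$ in probability as $N\to\infty$.
\item $\gamma\le1-1/(2p)$.
\end{enumerate}
\end{theorem}

We state the two directions in more detail. Appendix \ref{S:Expansion} shows that $\E K(\theta_0)H=\Theta_NH$ for a symmetric matrix $\Theta_N$, which does not depend on $\mu$ and converges to $\Theta$. By diagonalizing $\Theta_N^{1/2}S\Theta_N^{1/2}$, choose $\Psi=(\psi_1,\dots,\psi_M)$ with
\[
\Psi\Psi^\top=\Theta_N,\qquad \Psi^\top S\Psi=\Lambda=\diag(\lambda_1\ge\dots\ge\lambda_M).
\]
Then $\lambda_j\to\bar\lambda_j$, and we fix signs so that $\psi_j\to\bar\psi_j$ for $j\le k$. In the coordinates $U_t=\Psi^{-1}F_t$, equation \eqref{Eq:Fdot} becomes
\begin{equation}\label{Eq:U}
\dot U_t=G_t+\Xi_t,\qquad G_t=\Lambda U_t(I-U_t^\top\Lambda U_t),
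\end{equation}
where $G_t=\Psi^\top R_t$ and $\Xi_t=\Psi^{-1}(K(\theta_t)-\Theta_N)R_t$. The kernel model is the case $\Xi=0$.

When the first $k$ rows of $U_t$ are independent, Gram--Schmidt gives $U_t=L_tO_t$. Here $O_t$ is orthogonal with rows $q_j(t)^\top$, and $L_t\in\R^{M\times k}$ has $L_{ij}=0$ for $i<j$ and $d_j:=L_{jj}>0$. Let $y_j$ solve $\dot y_j=\lambda_jy_j(1-\lambda_jy_j^2)$ with $y_j(0)=d_j(0)$, and set
\begin{equation}\label{Eq:y}
y_j(t)^{-2}=\lambda_j+\big(d_j(0)^{-2}-\lambda_j\big)e^{-2\lambda_jt},\qquad U^*_t=\sum_{j=1}^ky_j(t)\,e_jq_j(0)^\top .
\end{equation}
Finally, define $\omega=(p-1)(1-\gamma)/(\gamma-\frac12)$. Then $\eps^{p-1}=\alpha^\omega$, and \eqref{Eq:Threshold} is the condition $\omega\ge1$.

\begin{theorem}\label{T:Pos}
Let Assumptions \ref{A:Init} and \ref{A:Data} hold, let $\gamma\in(1/2,1)$, and suppose $\omega>1-\bar\lambda_k/\bar\lambda_1$. There is $c>0$ such that, with high probability, $F_t$ converges to a zero of $\CL$ and
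\[
\sup_{t\ge0}\|K(\theta_t)-\Theta_N\|\le N^{-c},\qquad \sup_{t\ge0}\Big|F_t-\sum_{j=1}^ky_j(t)\,\psi_jq_j(0)^\top\Big|\le N^{-c}.
\]
\end{theorem}

\begin{theorem}\label{T:Neg}
Let Assumption \ref{A:Init} hold and let $1-1/(2p)<\gamma<1$. There are $c>0$ and an instance satisfying Assumption \ref{A:Data}, with $m=1$, $k=2$ and $M=3$, such that with high probability $F_t$ converges to a zero of $\CL$ and
\[
\sup_{t\ge0}\|K(\theta_t)-\Theta\|\le N^{-c},\qquad
\big|F_\infty F_\infty^\top-\bar\lambda_1^{-1}\bar\psi_1\bar\psi_1^\top-\bar\lambda_3^{-1}\bar\psi_3\bar\psi_3^\top\big|\le N^{-c}.
\]
\end{theorem}

In Theorem \ref{T:Neg} the network skips the second eigenvector and learns the third. Theorems \ref{T:Pos} and \ref{T:Neg} together imply Theorem \ref{T:Main}. Both rely on the following expansion. Let $\nu$ be the least integer with $\nu(1-\gamma)>1/2$, and let $\Delta_r(t)=\{t>s_1>\dots>s_r>0\}$.

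\begin{proposition}\label{P:Exp}
Let Assumption \ref{A:Init} and the first part of Assumption \ref{A:Data} hold. There are deterministic multilinear maps $\CQ_r$, depending on $N$, with the following properties for every $\rho>0$. For large $N$ we have $\|\CQ_r\|\le N^\rho$. With high probability, for all $H$ and all $t$ with $\int_0^t|R_s|ds\le(\log N)^3$,
\begin{equation}\label{Eq:Exp}
\Big|K(\theta_t)H-\Theta_NH-\sum_{r=1}^{\nu-1}\eps^r\int_{\Delta_r(t)}\CQ_r[H,R_{s_1},\dots,R_{s_r}]\,ds\Big|\le N^{-1/2+\rho}|H| .
\end{equation}
If $r\le p-2$, then $\CQ_r[H_0O,\dots,H_rO]=\CQ_r[H_0,\dots,H_r]\,O$ for every orthogonal $O\in\R^{k\times k}$.
\end{proposition}

The symmetry lets us bound $\Xi_tq$, for a unit vector $q\in\R^k$, by the training signal that the direction $q$ has itself received:
\[
\CM_t(q)=|G_tq|+|G_t|\int_0^t|G_sq|\,ds .
\]
The last ingredient is deterministic. It says that perturbations of this form do not change the trajectory. Put $\ell=\log(1/\alpha)$ and $\kappa=\min\{1,\min_{j\le k}(1-\lambda_{j+1}/\lambda_j)\}$.

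\begin{proposition}\label{P:ODE}
Let $\alpha\to0$, and let $\Lambda$ converge to a limit satisfying the third part of Assumption \ref{A:Data}. Let $\alpha^\kappa\le\delta\le\alpha^{c}$ for a fixed $c>0$. Suppose that $U\in C^1([0,\infty))$ satisfies \eqref{Eq:U}, with
\begin{equation}\label{Eq:InitCond}
|U_0|\le\alpha\ell,\qquad d_j(0)\ge\alpha/\ell\quad(j\le k).
\end{equation}
Suppose also that, for all unit vectors $q$ and all $t$ with $\int_0^t|G_s|ds\le\ell^2$,
\begin{equation}\label{Eq:H}
|\Xi_tq|\le\delta\big(\CM_t(q)+\alpha^{1-\lambda_k/\lambda_1}|G_t|\big).
\end{equation}
Then, for small $\alpha$, we have $\int_0^\infty|G_t|dt\le C\ell$, the limit $U_\infty$ exists with $U_\infty^\top\Lambda U_\infty=I$, and $\sup_{t\ge0}|U_t-U_t^*|\le\delta\ell^C$.
\end{proposition}

\begin{remark}
With $\Xi=0$ and $\delta=\alpha^\kappa$, Proposition \ref{P:ODE} proves Result 3.2 of \cite{Simon}, uniformly in time and with a rate. In particular, the kernel model started from the same $F_0$ performs kernel PCA on the instance of Theorem \ref{T:Neg}. What fails there is the passage from the network to the kernel model.
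\end{remark}

\section{Examples}\label{S:Examples}

\subsection{Particular initializations}

Theorem \ref{T:Main} gives the following ranges of validity for kernel PCA.
\begin{center}
\begin{tabular}{lcc}
Law of the outer weights & $p$ & Range of $\gamma$\\ \hline
nonzero third moment & $2$ & $(1/2,3/4]$\\
uniform on $[-\sqrt3,\sqrt3]$ & $3$ & $(1/2,5/6]$\\
Gaussian & $\infty$ & $(1/2,1)$
\end{tabular}
\end{center}
Every finite $p\ge2$ occurs. To see this, add to the Gaussian density a small smooth function of compact support that is orthogonal to $1,x,\dots,x^p$ but not to $x^{p+1}$.

\subsection{The instance of Theorem \ref{T:Neg}}\label{SS:Instance}

Suppose $\omega<1$. Take $m=1$, $k=2$, $M=N_0=3$ and
\[
\sigma(z)=\tanh(1+z),\qquad x_a=\varsigma e_a,\qquad S=\diag(\pi_1,\pi_2,\pi_3),
\]
where $\varsigma>0$, $\pi_1=\pi_2>\pi_3>0$ and $\sum_a\pi_a=1$. For $z\sim\mathcal N(0,\varsigma^2)$ let $\bar\sigma=\E\sigma(z)$ and $\vartheta=\operatorname{Var}\sigma(z)+\varsigma^2\E\sigma'(z)^2$. Then $\Sigma^1$ is positive definite and $\Theta_N=\Theta=\vartheta I+\bar\sigma^2\mathbf 1\mathbf 1^\top$.

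Call a vector in $\R^3$ even or odd according to its behavior when its first two entries are exchanged. The odd vector $(1,-1,0)$ is an eigenvector of $\Theta S$ with eigenvalue $\vartheta\pi_1$. The even eigenvectors have entries proportional to $(\lambda-\vartheta\pi_a)^{-1}$, where
\[
\bar\sigma^2\sum_a\frac{\pi_a}{\lambda-\vartheta\pi_a}=1 .
\]
One root exceeds $\max\{\vartheta\pi_1,\bar\sigma^2\}$ and the other lies in $(\vartheta\pi_3,\vartheta\pi_1)$. Hence $\lambda_1>\lambda_2=\vartheta\pi_1>\lambda_3>0$, with $\psi_2$ odd and $\psi_1,\psi_3$ even. Moreover $\lambda_2/\lambda_3<\pi_1/\pi_3$, and $\lambda_2/\lambda_1\le\vartheta/\bar\sigma^2\to0$ as $\varsigma\to0$. Choosing $\pi_1/\pi_3<1/\omega$ and then $\varsigma$ small, we obtain
\begin{equation}\label{Eq:tau}
\tau:=\frac1{\lambda_1}+\frac{\omega}{\lambda_3}<\frac1{\lambda_2}.
\end{equation}

Next, $(\sigma'\partial_z)^p\sigma=P_p(\sigma)$, where $P_0(u)=u$ and $P_{j+1}=(1-u^2)^2P_j'$. The polynomial $P_p$ is nonzero and has integer coefficients, and $\sigma(0)=\tanh 1$ is transcendental. So, decreasing $\varsigma$ if necessary,
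\begin{equation}\label{Eq:Pp}
\E P_p(\sigma(z))\ne0 .
\end{equation}
Finally, let $v=\Psi^{-\top}e_1=S\psi_1/\lambda_1$. The ratio $v_a^p/\psi_{1,a}$ is proportional to $\pi_a^p(\lambda_1-\vartheta\pi_a)^{1-p}$, which differs for $a=1$ and $a=3$. The even vector $v^{\odot p}$ is therefore not a multiple of $\psi_1$, that is,
\begin{equation}\label{Eq:overlap}
(\Psi^{-1}v^{\odot p})_3\ne0 .
\end{equation}

On this instance kernel PCA separates $x_1$ from $x_2$. By Theorem \ref{T:Neg}, the trained network gives them asymptotically the same embedding. The two sides of \eqref{Eq:tau}, multiplied by $\ell$, are the competing learning times. The mode $\psi_2$ has to grow from size $\alpha$. The mode $\psi_3$ receives a push of size $\alpha^\omega$ when $\psi_1$ is learned, and it fills the last direction of $\R^2$ first.

\begin{remark}
A diagonal $S$ means that the two views coincide. This is only a convenience. The proof uses the exchange symmetry and the open conditions above. It thus applies to every nearby $S$ with that symmetry, including matrices with all entries positive.
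\end{remark}

\section{Conclusions}\label{S:Concl}

An asymptotically constant tangent kernel does not by itself determine what a wide network learns under a self-supervised loss. For the Barlow Twins loss it does so on all nondegenerate instances exactly when the outer weights match at least $1/(2(1-\gamma))$ Gaussian moments. The Gaussian is the only law that meets this condition for every $\gamma<1$.

The results concern gradient flow, smooth activations and a fixed data set, and they leave out the endpoints $\gamma=1/2$ and $\gamma=1$. The counterexample uses a reflection symmetry of the data. We do not claim that the final representation changes on generic data sets.

\appendix

\section{A-priori Bounds for the Network}\label{S:Apriori}

The flow exists for all time, because $\int_0^t|\dot\theta_s|^2ds\le N^{2\gamma-1}\CL(F_0)$. Let $V_H$ be differentiation along $\nabla\phi_H$, and write $V_{ac}$ when $H=e_ae_c^\top$. With $\hat W^n=N^{-1/2}W^n$ for $n\ge2$, the backpropagated vectors are
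\[
b^m_{ac}=Ae_c,\qquad g^n_{ac}=\sigma'(z^n_a)\odot b^n_{ac},\qquad b^{n-1}_{ac}=(\hat W^n)^\top g^n_{ac},
\]
and we have
\begin{equation}\label{Eq:V}
V_{ac}A=h^m_ae_c^\top,\qquad V_{ac}\hat W^n=N^{-1}g^n_{ac}(h^{n-1}_a)^\top,\qquad V_{ac}W^1=g^1_{ac}x_a^\top .
\end{equation}
By \eqref{Eq:Fdot}, a smooth function satisfies $\varphi(\theta_t)=\varphi(\theta_0)+\eps\int_0^tV_{R_s}\varphi(\theta_s)ds$. Iterating this identity gives
\begin{equation}\label{Eq:Taylor}
\varphi(\theta_t)=\sum_{r=0}^{\nu-1}\eps^r\int_{\Delta_r(t)}V_{R_{s_r}}\cdots V_{R_{s_1}}\varphi(\theta_0)\,ds+\eps^\nu\int_{\Delta_\nu(t)}V_{R_{s_\nu}}\cdots V_{R_{s_1}}\varphi(\theta_{s_\nu})\,ds .
\end{equation}

Call a map $\theta\mapsto v\in\R^N$ \emph{admissible} if it is built from the vectors $z^1_a$ and $Ae_c$ by a formula independent of $N$, using linear combinations and the operations
\[
u\odot v,\qquad \sigma^{(j)}(v)\ \ (j\ge0),\qquad \hat W^nv,\qquad(\hat W^n)^\top v,\qquad N^{-1}\ip{u,u'}\,v .
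\]
By \eqref{Eq:V} and induction on the formula, each $V_{ac}$ preserves admissibility. Write $X\prec1$ if $\|X\|_{L^q}\le C_{q,\rho}N^\rho$ for all $q<\infty$ and $\rho>0$. This property is preserved by sums and products.

\begin{lemma}\label{L:Init}
Let $u,v$ be admissible, and let $Dv$ be the Jacobian of $v$ in $\theta$. At $\theta_0$,
\[
\|v\|_\infty\prec1,\qquad\|Dv\|\prec1,\qquad N^{-1/2}\big(\ip{u,v}-\E\ip{u,v}\big)\prec1 .
\]
\end{lemma}

\begin{proof}
We use the Gaussian inequality $\|\varphi-\E\varphi\|_{L^q}\le C_q\|\,|\nabla\varphi|\,\|_{L^q}$, whose constant does not depend on the dimension \cite{Pisier}. By Assumption \ref{A:Init} and the chain rule it also holds for the law of $\theta_0$. Recall that $\|\hat W^n\|$ has bounded moments and is at most $3$ with high probability.

We prove the first two claims by induction on the formula. They are clear for $z^1_a$ and $Ae_c$. Suppose that they hold for the arguments of an operation. We have
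\begin{gather*}
\|D(u\odot v)\|\le\|u\|_\infty\|Dv\|+\|v\|_\infty\|Du\|,\qquad \|D\sigma^{(j)}(v)\|\le C\|Dv\|,\\
\|D(\hat W^nv)\|\le\|\hat W^n\|\|Dv\|+N^{-1/2}|v|,\qquad |\nabla\ip{u,u'}|\le|u|\|Du'\|+|u'|\|Du\|,
\end{gather*}
and likewise for the transpose. So the resulting vector $w$ satisfies $\|Dw\|\prec1$, and clearly $N^{-1/2}|w|\prec1$.

Permuting the units of all layers in the same way preserves the law of $\theta_0$ and permutes the entries of $w$. Hence the $w_i$ are identically distributed and $|\E w_i|\le\E N^{-1/2}|w|$. Since $|\nabla w_i|\le\|Dw\|$, the Gaussian inequality gives $w_1\prec1$. Then $\E\|w\|_\infty^q\le N\E|w_1|^q$, with $q$ large, gives $\|w\|_\infty\prec1$. The third claim follows from the same inequality and the bound on $\nabla\ip{u,v}$.
\end{proof}

For a word $I$ in the letters $(a,c)$, let $V_I$ be the corresponding product of derivatives. Let $\mathsf s_r(\theta)$ and $\mathsf e_r(\theta)$ be the maxima of $\|V_Iv\|_\infty$ and $N^{-1/2}|V_Iv|$, respectively, over $|I|\le r$ and over $v\in\{z^n_a,h^n_a,b^n_{ac},g^n_{ac}\}$. Let $\mathsf w=\max_{n\ge2}\|\hat W^n\|$, with $\mathsf w=0$ if $m=1$.

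\begin{lemma}\label{L:Path}
For every $\rho>0$, with high probability, $\mathsf e_{2\nu}(\theta_t)\le N^\rho$ for all $t$ with $\int_0^t|R_s|ds\le(\log N)^3$.
\end{lemma}

\begin{proof}
We first show that, for every $\theta$ and $r\le2\nu$,
\begin{equation}\label{Eq:Tame}
\mathsf e_{r}\le C(1+\mathsf w+\mathsf s_\nu)^C .
\end{equation}
This is trivial for $r\le\nu$. Assume it for $r-1$ and let $|I|=r$.

By \eqref{Eq:V}, $V_Iz^1_a$ and $V_Ib^m_{ac}$ are multiples of derivatives of order $r-1$ of vectors $g^1$ and $h^m$. Also $\|V_J\hat W^n\|\le C\mathsf e_{r-1}^2$ for $1\le|J|\le r$. The Leibniz rule then gives
\[
N^{-1/2}|V_Iz^{n+1}_a|\le \mathsf wN^{-1/2}|V_Ih^n_a|+C\mathsf e_{r-1}^3,
\]
and the same bound for $b^{n-1}$ in terms of $g^n$. Finally, $V_Ih^n_a$ and $V_Ig^n_{ac}$ are sums of entrywise products. Each product consists of a bounded vector $\sigma^{(j)}(z^n_a)$, $j\ge1$, and of factors $V_Jz^n_a$ or $V_Jb^n_{ac}$ whose orders add up to $r$. At most one order exceeds $\nu$. We bound a factor of highest order in the Euclidean norm and the others by $\mathsf s_\nu$. Treating the vectors in the order $z^1,h^1,\dots,h^m,b^m,g^m,\dots,g^1$ proves \eqref{Eq:Tame}.

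Now let $\rho'>0$ be small. By Lemma \ref{L:Init}, with high probability $\mathsf s_{2\nu}(\theta_0)\le N^{\rho'}/4$ and $\mathsf w(\theta_0)\le3$. Suppose that $\mathsf s_\nu\le N^{\rho'}$ and $\mathsf w\le4$ up to time $t$. Apply \eqref{Eq:Taylor} to $V_Iv$ with $|I|\le\nu$, and bound the remainder using $\|\cdot\|_\infty\le|\cdot|$ and \eqref{Eq:Tame}. Together with \eqref{Eq:V}, this gives
\[
\mathsf s_\nu(\theta_t)\le\tfrac14N^{\rho'}(1+o(1))+C(\eps\log^3N)^\nu N^{1/2+C\rho'},\qquad \mathsf w(\theta_t)\le3+C\eps N^{2\rho'}\log^3N .
\]
Since $\nu(1-\gamma)>1/2$, the last term in each bound tends to zero for small $\rho'$. The two assumed bounds therefore persist by continuity, and \eqref{Eq:Tame} gives the lemma.
\end{proof}

\section{Proof of Proposition \ref{P:Exp}}\label{S:Expansion}

\subsection{Derivation of the Expansion}

Define
\[
\CK_r[H_0,\dots,H_r](\theta)=V_{H_r}\cdots V_{H_1}\big(K(\theta)H_0\big),\qquad \CQ_r=\E\,\CK_r(\theta_0).
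\]
The $(a,c)$ entry of $\CK_r$ is $N^{-1}V_{H_r}\cdots V_{H_0}\ip{Ae_c,h^m_a}$. Its coefficients are sums of terms $N^{-1}\ip{V_Jb^m_{ac},V_{J'}h^m_a}$ with $|J|+|J'|=r+1$. Fix a small $\rho'>0$. Lemma \ref{L:Init} gives $\|\CQ_r\|\le N^{\rho'}$ and, with high probability, $\|\CK_r(\theta_0)-\CQ_r\|\le N^{-1/2+\rho'}$ for $r<\nu$. Lemma \ref{L:Path} gives $\|\CK_\nu(\theta_s)\|\le N^{\rho'}$ along the trajectory. Applying \eqref{Eq:Taylor} to $K(\theta)H$ yields \eqref{Eq:Exp}, with $\CQ_0[H]$ in place of $\Theta_NH$.

The function $\phi_H$ is linear in $A$, and $V_H$ raises the degree in $A$ by at most one. So $\CK_r$ is a polynomial of degree at most $r+2$ in $A$. If $r+2\le p$, its expectation is the same as for Gaussian $A$. In the Gaussian case the isometry $\iota:A\mapsto AO$ preserves the law of $\theta_0$, and $\phi_{HO}\circ\iota=\phi_H$. This proves the equivariance of $\CQ_r$.

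Since $p\ge2$, this applies to $r=0$. Only scalar matrices commute with all orthogonal matrices, so $\CQ_0[H]=\Theta_NH$ for a matrix $\Theta_N$ independent of $\mu$. It is symmetric because $K$ is self-adjoint. It converges to $\Theta$ by \eqref{Eq:Known} and the concentration of $K(\theta_0)$. \qed

\subsection{Two Consequences}

The first consequence turns a symmetry into an estimate. Let $J$ be a linear isometric involution of $\R^{M\times k}$, and let $\Pi=(1-J)/2$. If a multilinear map satisfies $\CQ[JH_0,\dots,JH_r]=J\CQ[H_0,\dots,H_r]$, then
\begin{equation}\label{Eq:Reflect}
|\Pi\,\CQ[H_0,\dots,H_r]|\le\|\CQ\|\sum_{j=0}^r|\Pi H_j|\prod_{i\ne j}|H_i| .
\end{equation}
Indeed, the left side vanishes once every $H_j$ is replaced by $H_j-\Pi H_j$, and we can make these replacements one at a time.

For $JH=H(I-2qq^\top)$ we have $|\Pi H|=|Hq|$. Recall that $G=\Psi^\top R$ and that $\Psi,\Psi^{-1}$ are bounded. Thus, while $\int_0^t|G_s|ds\le\ell^2$, each equivariant term of \eqref{Eq:Exp} contributes at most $N^{2\rho}\eps\CM_t(q)$ to $|\Xi_tq|$. The other terms have $r\ge p-1$. As $\rho$ is arbitrary, with high probability we have, for all such $t$ and all unit $q$,
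\begin{equation}\label{Eq:NoLeak}
|\Xi_tq|\le N^\rho\big(\eps\,\CM_t(q)+(\eps\alpha+\alpha^\omega)|G_t|\big),\qquad \|K(\theta_t)-\Theta_N\|\le N^\rho\eps .
\end{equation}
Here we used $N^{-1/2}=\eps\alpha$, and $\alpha^\omega=0$ if $p=\infty$.

The second consequence concerns the initial condition. Given the hidden weights, $F_0/\alpha$ is a sum of $N$ independent centered terms. By \eqref{Eq:Known}, the bound $\|h^m_a\|_\infty\prec1$ and Lindeberg's theorem, it converges in law to a matrix with independent $\mathcal N(0,\Sigma^m)$ columns. For $j\le k$, the $j$-th row of $\Psi^{-1}$ is $\psi_j^\top S/\lambda_j$, which converges. So $U_0/\alpha$ is tight, and its top $k\times k$ block converges in law to a matrix with i.i.d.\ nondegenerate centered Gaussian columns. Hence \eqref{Eq:InitCond} holds with high probability, and $q_1(0)$ is asymptotically uniform on the sphere.

\section{Proofs of Proposition \ref{P:ODE} and Theorem \ref{T:Pos}}\label{S:ODE}

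From now on, $X\lesssim Y$ and $X=\tO(Y)$ mean $|X|\le\ell^CY$ for small $\alpha$. Integration over a time interval of length $C\ell$ preserves such bounds, and $\tO(\sqrt\delta)\to0$.

\subsection{Convergence near Zero Loss}

\begin{lemma}\label{L:End}
Let $U$ solve \eqref{Eq:U}, with $|\Xi_t|\le|G_t|/2$ whenever $\int_0^t|G_s|ds\le\ell^2$. Put $E_t=I-U_t^\top\Lambda U_t$. Suppose that $|U_T|\le C$, $\int_0^T|G_s|ds\le C\ell$ and $|E_T|=o(1)$. Then $\int_T^\infty(|G_t|+|\dot U_t|)dt\le C'|E_T|$ and $E_t\to0$.
\end{lemma}

\begin{proof}
We have $G=\Lambda UE$ and $U^\top G=(I-E)E$. So $|G|$ and $|E|$ are comparable while $|U|\le C+1$ and $|E|\le1/2$. While also $\int_0^t|G_s|ds\le\ell^2$,
\[
\tfrac{d}{dt}|E|^2=-4\ip{G,\dot U}\le-2|G|^2\le-c|E|^2 .
\]
The resulting exponential decay gives the integral bound up to the first time at which one of the three conditions fails. That bound shows that there is no such time.
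\end{proof}

\subsection{Evolution in a Moving Frame}

We now prove Proposition \ref{P:ODE}. By \eqref{Eq:y} and \eqref{Eq:InitCond}, $y_j$ is increasing, $\lambda_jy_j^2\le1$, and $y_j$ is within a factor $C\ell$ of $\min\{1,\alpha e^{\lambda_jt}\}$. Consequently
\begin{equation}\label{Eq:Order}
y_i\lesssim y_j\quad(i\ge j),\qquad \alpha^{1-\lambda_k/\lambda_1}y_1\lesssim y_k .
\end{equation}
Let $T=2\ell/\lambda_k$ and $\chi(t)=\max_j\sup_{s\le t}|U_sq_j(t)|/y_j(t)$. We work on the largest interval $[0,t_*]\subset[0,T]$ on which
\begin{equation}\label{Eq:Boot}
\tfrac12\le d_j/y_j\le2,\qquad |L_{ij}|\le\min\{\ell^3d_j,\sqrt\delta\}\quad(i>j),\qquad\chi\le\delta^{-1/2}.
\end{equation}
These inequalities are strict at $t=0$. We will improve all of them, which shows that $t_*=T$.

On this interval $|U|\le C$, and the $j$-th column of $L$ is $\tO(y_j)$. Since $Gq=(\Lambda-\Lambda UU^\top\Lambda)Uq$, we have $|Gq|\le C|Uq|$. In particular $|G|\lesssim y_1$ and $\int_0^t|G_s|ds\le C\ell$. By \eqref{Eq:H} and \eqref{Eq:Order}, the matrix $\xi=\Xi O^\top$ satisfies
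\begin{equation}\label{Eq:xi}
|\xi_{ij}|\lesssim\delta(1+\chi)y_j .
\end{equation}
The symmetric matrix $B=I-L^\top\Lambda L$ has entries
\begin{equation}\label{Eq:B}
B_{jj}=1-\lambda_jd_j^2+\tO(\delta),\qquad
B_{nj}=-\lambda_jd_jL_{jn}-\sum_{i>j}\lambda_iL_{in}L_{ij}=\tO(\sqrt\delta\,y_j)\quad(n<j).
\end{equation}
With the antisymmetric matrix $\Omega=\dot OO^\top$, equation \eqref{Eq:U} reads $\dot L+L\Omega=\Lambda LB+\xi$, that is,
\begin{equation}\label{Eq:L}
\dot L_{ij}=\sum_{n\le\min\{i,k\}}L_{in}(\lambda_iB_{nj}-\Omega_{nj})+\xi_{ij}.
\end{equation}
For $n<j$ set $Y_{nj}=d_n(\Omega_{nj}-\lambda_nB_{nj})$. If $n<\min\{i,j\}$, the $n$-th summand in \eqref{Eq:L} equals
\begin{equation}\label{Eq:Summand}
(\lambda_i-\lambda_n)L_{in}B_{nj}-\frac{L_{in}}{d_n}Y_{nj}=\tO(\delta y_j+|Y_{nj}|).
\end{equation}
When $i<j$, the left side of \eqref{Eq:L} is zero and the summand $n=i$ is $-Y_{ij}$. Induction on $i$ gives
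\begin{equation}\label{Eq:Y}
|Y_{ij}|\lesssim\delta(1+\chi)y_j\qquad(i<j).
\end{equation}

\subsection{Bound on the Memory Term}

By \eqref{Eq:Boot}, \eqref{Eq:B} and \eqref{Eq:Y}, we have $y_i|\Omega_{ij}|\lesssim\sqrt\delta\,y_j$ for $i<j$. Antisymmetry and \eqref{Eq:Order} extend this to all $i,j$.

Fix $t$ and $j$, and let $w(s)=O_sq_j(t)$. Then $\dot w=\Omega w$ and $w(t)=e_j$. Put $Z=\max_i\sup_{s\le t}y_i(s)|w_i(s)|$. Since $y_i$ is increasing,
\[
y_i(s)|w_i(s)|\le y_j(t)+\int_s^t\sum_ny_i|\Omega_{in}||w_n|\,ds'\le y_j(t)+\tO(\sqrt\delta)Z .
\]
Hence $Z\le2y_j(t)$, and $|U_sq_j(t)|=|L_sw(s)|\lesssim y_j(t)$. This shows $\chi\lesssim1$, which improves the last bound in \eqref{Eq:Boot}. The right sides of \eqref{Eq:xi} and \eqref{Eq:Y} are now $\tO(\delta y_j)$.

\subsection{Identification of the Trajectory}

Consider \eqref{Eq:L} for $i\ge j$. The summands with $n<j$ are $\tO(\delta y_j)$ by \eqref{Eq:Summand}. The summand $n=j$ is $\lambda_i(1-\lambda_jd_j^2)L_{ij}+\tO(\delta y_j)$. For $n>j$ we use $-\Omega_{nj}=\lambda_jB_{jn}+Y_{jn}/d_j$, so that the summand is
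\[
(\lambda_i+\lambda_j)L_{in}B_{jn}+\tO(\delta y_n^2/y_j).
\]
By \eqref{Eq:B} and \eqref{Eq:Order}, this is $\tO(\delta y_j)$ if $n<i$. If $n=i$, it is $-(\lambda_i+\lambda_j)\lambda_id_i^2L_{ij}+\tO(\delta y_j)$. Altogether,
\begin{equation}\label{Eq:Decoupled}
\dot L_{ij}=\big[\lambda_i(1-\lambda_jd_j^2)-D_{ij}\big]L_{ij}+\tO(\delta y_j),\qquad D_{ij}=\mathbf 1_{\{j<i\le k\}}(\lambda_i+\lambda_j)\lambda_id_i^2\ge0 .
\end{equation}
For $i=j$ this gives
\begin{equation}\label{Eq:d}
\tfrac d{dt}\log(d_j/y_j)=\lambda_j^2(y_j^2-d_j^2)+\tO(\delta).
\end{equation}
The first term on the right has the sign opposite to that of $\log(d_j/y_j)$, so $|\log(d_j/y_j)|\lesssim\delta$. For $i>j$ we then get
\begin{equation}\label{Eq:z}
\frac d{dt}\frac{L_{ij}}{d_j}=-\big[(\lambda_j-\lambda_i)(1-\lambda_jy_j^2)+D_{ij}\big]\frac{L_{ij}}{d_j}+\tO(\delta).
\end{equation}
The bracket is at least $\kappa\dot y_j/y_j\ge0$. Therefore
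\[
|L_{ij}|/d_j\le\ell^2\big(y_j(0)/y_j(t)\big)^\kappa+\tO(\delta)\le2\ell^2,\qquad |L_{ij}|\lesssim\alpha^\kappa+\delta\lesssim\delta .
\]
All of \eqref{Eq:Boot} is improved, so $t_*=T$.

The last bound and \eqref{Eq:B} give $|B_{nj}|\lesssim\delta$ for $n<j$. Then \eqref{Eq:Y} gives $|\Omega|\lesssim\delta$. Thus $|O_t-O_0|\lesssim\delta$ and $|U_t-U_t^*|\lesssim\delta$ on $[0,T]$. By \eqref{Eq:y}, $1-\lambda_jy_j(t)^2\lesssim\alpha^2$ for $t\ge T$, and so $|E_T|\lesssim\delta$. Also, \eqref{Eq:H} implies $|\Xi_t|\lesssim\delta|G_t|$ whenever $\int_0^t|G_s|ds\le\ell^2$. Lemma \ref{L:End} completes the proof of Proposition \ref{P:ODE}. \qed

\begin{proof}[Proof of Theorem \ref{T:Pos}]
Choose $\delta=\alpha^c$, with $c>0$ and $\rho>0$ so small that for large $N$
\[
c\le\kappa,\qquad 2N^\rho\eps\le\delta,\qquad 2N^\rho\alpha^\omega\le\delta\alpha^{1-\lambda_k/\lambda_1}.
\]
The last requirement can be met because $\omega>1-\bar\lambda_k/\bar\lambda_1$. Then \eqref{Eq:NoLeak} implies \eqref{Eq:H}, and Proposition \ref{P:ODE} applies with high probability. It gives the claims on $F_t=\Psi U_t$. It also gives $\int_0^\infty|G_t|dt\le C\ell$, so the kernel bound in \eqref{Eq:NoLeak} holds for all $t$.
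\end{proof}

\section{Proof of Theorem \ref{T:Neg}}\label{S:Failure}

We use the instance of Section \ref{SS:Instance} and write $\beta=\eps^{p-1}=\alpha^\omega$. Since $\omega<1$, we have $p<\nu$ and $N^{-1/2}\le\eps\beta$.

\subsection{The First Non-Gaussian Term}

With one hidden layer, $\CQ_r$ is an expectation over a single unit. Let $A\in\R^2$ and $z\in\R^3$ be its outer weights and pre-activations. Then
\[
V_HA=H^\top\sigma(z),\qquad V_Hz_a=\varsigma^2(HA)_a\,\sigma'(z_a).
\]
The $(a,c)$ entry of $\CQ_{p-1}[H_0,\dots,H_{p-1}]$ is $\E\,V_{H_{p-1}}\cdots V_{H_0}(A_c\sigma(z_a))$. The only term of degree greater than $p$ in $A$ is the one in which every derivative acts on $z_a$, namely
\[
\varsigma^{2p}P_p(\sigma(z_a))\,A_c\prod_{j=0}^{p-1}(H_jA)_a .
\]
In this term, only the monomial $A_c^{p+1}$ has a non-Gaussian expectation. By \eqref{Eq:Pp} and the definition of $p$, there is a constant $c_p\ne0$ with
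\[
\CQ_{p-1}[H_0,\dots,H_{p-1}]=\CQ_{p-1}^{\rm Gauss}[H_0,\dots,H_{p-1}]+c_p\,H_0\odot\cdots\odot H_{p-1}.
\]
Here $\CQ_{p-1}^{\rm Gauss}$ is the map for Gaussian $\mu$, which is equivariant. The extra term contributes to $\Xi_t$ the amount
\[
\Gamma_t=\frac{c_p\,\beta}{(p-1)!}\,\Psi^{-1}\big(R_t\odot X_t^{\odot(p-1)}\big),\qquad X_t=\int_0^tR_s\,ds .
\]

Let $\delta=\alpha^c$ and $T=\tau\ell+\lambda_3^{-1}\log(1/\delta)$. By \eqref{Eq:tau}, we can take $c>0$ so small that
\begin{equation}\label{Eq:delta}
\sqrt\eps\le\delta,\qquad\alpha^{1-\lambda_3/\lambda_1}\le\delta,\qquad\alpha e^{\lambda_2T}\le\delta .
\end{equation}
With high probability, for all unit $q$ and all $t$ with $\int_0^t|G_s|ds\le\ell^2$, we have $|\Xi_t|\le\delta|G_t|$ and
\begin{align}
|(\Xi_t-\Gamma_t)q|&\le\delta\big(\CM_t(q)+\beta|G_t|\big),\label{Eq:N1}\\
|e_2^\top\Xi_t|&\le\delta\Big(|e_2^\top G_t|+|G_t|\int_0^t|e_2^\top G_s|\,ds+\alpha|G_t|\Big).\label{Eq:N2}
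\end{align}
The bound \eqref{Eq:N1} is proved like \eqref{Eq:NoLeak}. The terms with $r\ge p$ and the error in \eqref{Eq:Exp} contribute at most $N^\rho\eps\beta|G_t|$.

For \eqref{Eq:N2}, let $J$ exchange the first two rows of a matrix. Exchanging the first two columns of $W^1$ is an isometry that preserves the initial law and carries $\phi_H$ to $\phi_{JH}$. So every $\CQ_r$ commutes with $J$. The second rows of $\Psi^{-1}$ and $\Psi^\top$ are nonzero multiples of $(1,-1,0)$. Hence \eqref{Eq:N2} follows from \eqref{Eq:Exp} and \eqref{Eq:Reflect}.

Let $u_1,u_2,u_3\in\R^2$ be the rows of $U$. In this appendix $q_1=u_1/|u_1|$, and $q_2$ is $q_1$ rotated by a quarter turn. Write $q_1(0)=(\cos\varphi,\sin\varphi)$ and define
\[
c_*=\frac{c_p}{(p-1)!}\,(\Psi^{-1}v^{\odot p})_3\,\ip{q_1(0)^{\odot p},q_2(0)} .
\]
The last factor is $\cos\varphi\sin^p\varphi-\cos^p\varphi\sin\varphi$, which has finitely many zeros on the circle. Since $\varphi$ is asymptotically uniform, \eqref{Eq:overlap} gives $|c_*|\ge1/\ell$ with high probability. We now work on the intersection of these events with \eqref{Eq:InitCond}.

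\subsection{Evolution of the First Two Modes}

The loss decreases and $\Lambda$ is positive definite, so $|U_t|\le C$ for all $t$. Thus $\int_0^T|G_s|ds\le C\ell$, and the estimates above hold on $[0,T]$. Since $\ip{U,G}\le\lambda_1|U|^2$, we have $\frac d{dt}|U|\le(\lambda_1+C\delta)|U|$. Writing $y=y_1$, we obtain on $[0,T]$
\begin{equation}\label{Eq:Crude}
|U|+|G|+|R|+|X|\lesssim y,\qquad|\Xi|\lesssim\delta y,\qquad|\Gamma|\lesssim\beta y^p .
\end{equation}
As $U^\top\Lambda U$ is positive semidefinite, \eqref{Eq:N2} gives
\[
\tfrac d{dt}|u_2|\le\lambda_2|u_2|+\tO(\delta)\Big(\sup_{s\le t}|u_2(s)|+\alpha\Big).
\]
So $Z=\sup_{t\le T}e^{-\lambda_2t}|u_2(t)|$ satisfies $Z\le\alpha\ell+\tO(\delta)(Z+\alpha)$. Therefore
\begin{equation}\label{Eq:Odd}
|u_2(t)|\lesssim\alpha e^{\lambda_2t}\le\delta\qquad(t\le T).
\end{equation}

Write $u_1=d\,q_1$, $u_3=\zeta q_1+\eta q_2$ and $\dot q_1=\Omega q_2$. For $i\in\{1,3\}$ set
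\[
\xi_{ij}=e_i^\top\Xi q_j-\lambda_i\lambda_2\ip{u_i,u_2}\ip{u_2,q_j}=\tO(\delta y).
\]
The first and third rows of \eqref{Eq:U} are exactly
\begin{align}
\dot d&=\lambda_1d\,(1-\lambda_1d^2-\lambda_3\zeta^2)+\xi_{11},\qquad\qquad\Omega=-\lambda_1\lambda_3\zeta\eta+\xi_{12}/d,\label{Eq:dOmega}\\
\dot\zeta&=\lambda_3\zeta\big(1-\lambda_1d^2-\lambda_3\zeta^2-(\lambda_1+\lambda_3)\eta^2\big)+\eta\,\xi_{12}/d+\xi_{31},\nonumber\\
\dot\eta&=\lambda_3\eta\big(1-\lambda_3\eta^2+(\lambda_1-\lambda_3)\zeta^2\big)-\zeta\,\xi_{12}/d+\xi_{32}.\label{Eq:eta}
\end{align}
Suppose that $1/2\le d/y\le2$ and $|\zeta|\le\sqrt\delta$. Then $|\zeta|+|\eta|\lesssim d$ by \eqref{Eq:Crude}, and $d$ satisfies \eqref{Eq:d}. Hence $|\log(d/y)|\lesssim\delta$, and
\[
\frac{d}{dt}\Big(\frac\zeta d\Big)=-\big[(\lambda_1-\lambda_3)(1-\lambda_1y^2)+\lambda_3(\lambda_1+\lambda_3)\eta^2\big]\frac\zeta d+\tO(\delta).
\]
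As after \eqref{Eq:z}, this gives $|\zeta|\lesssim\alpha^{1-\lambda_3/\lambda_1}+\delta\lesssim\delta$. The two assumed bounds thus persist, and on $[0,T]$
\begin{equation}\label{Eq:First}
|\log(d/y)|+|\zeta|+|q_1-q_1(0)|\lesssim\delta,\qquad \dot\eta=\lambda_3\eta(1-\lambda_3\eta^2)+\tO(\delta).
\end{equation}

\subsection{Growth of the Third Mode}

\begin{lemma}\label{L:Seed}
$|\eta|$ reaches the value $\sqrt\delta$ at some time $t_2\le\tau\ell$.
\end{lemma}

\begin{proof}
We have $|\eta(0)|<\sqrt\delta$. Suppose that $|\eta|<\sqrt\delta$ on all of $[0,\tau\ell]$. On this interval define the nondecreasing functions
\[
\mathsf n(t)=\sup_{s\le t}|\eta(s)|+\alpha e^{\lambda_2t}+\beta y(t),\qquad\mathsf x(t)=\sup_{s\le t}|\xi_{12}(s)| .
\]
For $s\le t$, the bounds \eqref{Eq:Crude}, \eqref{Eq:Odd} and \eqref{Eq:dOmega} give
\[
|U_sq_2(t)|\le|U_sq_2(s)|+|U_s|\int_s^t|\Omega|\,ds'\lesssim\mathsf n(t)+\int_s^ty|\Omega|\,ds'\lesssim\mathsf n(t)+\mathsf x(t).
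\]
So $\CM_t(q_2(t))\lesssim\mathsf n+\mathsf x$. By \eqref{Eq:N1} and \eqref{Eq:Odd},
\[
\xi_{i2}=e_i^\top\Gamma q_2+\tO\big(\delta(\mathsf n+\mathsf x)\big),\qquad i\in\{1,3\}.
\]
Taking $i=1$ and using $|\Gamma|\lesssim\mathsf n$ shows that $\mathsf x\lesssim\mathsf n$. Since $p\ge2$, it follows that
\[
|\zeta\xi_{12}/d|\lesssim|\zeta|\beta y^{p-1}+\delta\mathsf n\lesssim\delta\mathsf n .
\]
Equation \eqref{Eq:eta} therefore becomes $\dot\eta=\lambda_3\eta+e_3^\top\Gamma q_2+\tO(\delta\mathsf n)$.

By \eqref{Eq:Odd} and \eqref{Eq:First}, $U=y\,e_1q_1(0)^\top+\tO(\sqrt\delta)$. Since $R=\Psi^{-\top}G$, we get
\[
R=\dot y\,vq_1(0)^\top+\tO(\sqrt\delta),\qquad X=y\,vq_1(0)^\top+\tO(\sqrt\delta).
\]
Both matrices and both main terms are $\tO(y)$, and $\Gamma$ has at least two factors. Hence
\begin{equation}\label{Eq:Forced}
\dot\eta=\lambda_3\eta+c_*\beta\,y^{p-1}\dot y+\tO(\sqrt\delta\,\mathsf n).
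\end{equation}

Let $t_1=\ell/\lambda_1$ and $\eta_*=\beta e^{-\lambda_3t_1}=e^{-\lambda_3\tau\ell}$. We have $y\lesssim\min\{1,e^{\lambda_1(t-t_1)}\}\le e^{\lambda_3(t-t_1)}$, so $\beta ye^{-\lambda_3t}\lesssim\eta_*$. By \eqref{Eq:delta}, $\alpha e^{(\lambda_2-\lambda_3)t}\le\delta\eta_*$ for $t\le\tau\ell$. In particular $|\eta(0)|\lesssim\delta\eta_*$. With $Z=\sup_{t\le\tau\ell}e^{-\lambda_3t}|\eta(t)|$, integrating \eqref{Eq:Forced} gives
\[
e^{-\lambda_3t}\eta(t)=c_*\beta\int_0^te^{-\lambda_3s}y^{p-1}\dot y\,ds+\tO\big(\sqrt\delta\,(Z+\eta_*)\big).
\]
The first term on the right is $\tO(\eta_*)$, and so $Z\lesssim\eta_*$.

The integrand is positive. On $[t_1-1,t_1]$, both $y$ and $\dot y$ are at least $\ell^{-C}$, by \eqref{Eq:y} and \eqref{Eq:InitCond}. So at $t=\tau\ell$ the first term has absolute value at least $\ell^{-C}\eta_*$, while the error is $\tO(\sqrt\delta\,\eta_*)$. Thus $|\eta(\tau\ell)|\ge\ell^{-C}>\sqrt\delta$, a contradiction.
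\end{proof}

Let $\tilde y$ solve $\dot{\tilde y}=\lambda_3\tilde y(1-\lambda_3\tilde y^2)$ with $\tilde y(t_2)=\sqrt\delta$. While $|\eta|\ge\tilde y/2$, equation \eqref{Eq:First} gives
\[
\tfrac d{dt}\log(|\eta|/\tilde y)=\lambda_3^2(\tilde y^2-\eta^2)+\tO(\sqrt\delta).
\]
As for \eqref{Eq:d}, we conclude that $|\log(|\eta|/\tilde y)|\lesssim\sqrt\delta$ on $[t_2,T]$. Since $T-t_2\ge\lambda_3^{-1}\log(1/\delta)$, we have $0\le\tilde y(T)^{-2}-\lambda_3\le\delta$. In the same way $0\le y(T)^{-2}-\lambda_1\lesssim\delta$. Together with \eqref{Eq:Odd} and \eqref{Eq:First}, this shows
\[
U_T=\lambda_1^{-1/2}e_1q_1(0)^\top\pm\lambda_3^{-1/2}e_3q_2(0)^\top+\tO(\sqrt\delta).
\]
By Lemma \ref{L:End}, $U_t$ converges to a zero of the loss within $\tO(\sqrt\delta)$ of $U_T$, and $\int_0^\infty|G_t|dt\le C\ell$. The first fact gives the claim on $F_\infty F_\infty^\top=\Psi U_\infty U_\infty^\top\Psi^\top$. The second shows that the kernel bound in \eqref{Eq:NoLeak} holds for all $t$. \qed

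\end{document}
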